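# The Price of Non-Convexity in Adversarial Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

No convex margin loss is consistent for adversarial classification. The consistency theorems for non-convex losses assume that the surrogate risk is driven to its global infimum. This raises the following question:

> *How robust is a classifier that minimizes an adversarial surrogate risk only locally?*

We answer it exactly. For every search radius, the worst case over all distributions equals the worst case over distributions with a single input. This gives a closed formula for the worst ratio between the adversarial $0/1$ risk of a locally minimizing sequence and the optimal risk. The ratio always exceeds $1$. It is $2$ for the logistic and hinge losses, infinite for the consistent $\rho$-margin loss, and $e^{2\tau}$ for the sigmoid loss shifted by $\tau$. We determine the optimal trade-off between this ratio and the calibration gap, and show that a shifted odd loss attains it. We also give rates for local search and extend the guarantee to growing hypothesis classes.

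## 1 Introduction

Adversarial training replaces the worst-case $0/1$ loss over a ball by the worst-case value of a margin loss. Meunier et al. (2022) showed that neither convex nor odd margin losses are calibrated for this problem. They proposed *shifted odd losses* instead and conjectured that these are consistent. Frank and Niles-Weed (2023) proved the conjecture and characterized the consistent losses. Frank (2025) added a linear excess risk bound.

These results describe classifiers whose surrogate risk is close to the global infimum. They also force the loss to be non-convex, so a method that proceeds by small improvements may never find such a classifier. The theory does not say what happens then, or whether all consistent losses are equally safe to use.

The answer is not evident from a pointwise analysis. The adversary couples neighbouring inputs, so many points could block one another even though each could improve in isolation.

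**Objective & Contributions.** We study classifiers whose surrogate risk cannot be noticeably lowered by a uniformly small change of scores. Section 2 defines the local versions of calibration and consistency. Section 3 proves that they give the same guarantees at every radius, uniformly over distributions. For the losses we consider, the characterization of Frank and Niles-Weed is the case of the largest radius. We then compute the guarantee of every such loss. No loss is locally consistent, but shifted odd losses come arbitrarily close and realize the best trade-off with calibration. Section 4 treats rates and restricted classes. The proofs are in the Appendix.

## 2 Notions of Local Calibration and Local Consistency

### 2.1 Notations and Preliminaries

Let $(\mathcal X,d)$ be a proper metric space, $\mathcal Y=\{-1,+1\}$ and $\varepsilon>0$. We assume that each closed ball $B_\varepsilon(x)$ has at least two points, and we set $\operatorname{sign}(0)=1$.

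Scores range over $[-M,M]$, where $0<M\le\infty$. We identify this interval with $[-1,1]$, through $\alpha\mapsto\alpha/M$ if $M<\infty$ and through $\alpha\mapsto\tanh(\alpha/2)$ if $M=\infty$. Thus $\mathcal F$ denotes the set of Borel functions $f:\mathcal X\to[-1,1]$, with the uniform norm.

**Definition 2.1 (Margin loss).** In this paper, a margin loss is a continuous non-increasing function $\phi:[-1,1]\to\mathbb R_+$ such that
$$v(\alpha):=\phi(-\alpha)-\phi(\alpha)$$
is strictly increasing.

The last condition only excludes an interval of scores on which the losses of both labels are constant.

The margin $m_f(x,y)=\inf_{x'\in B_\varepsilon(x)}yf(x')$ is universally measurable (Meunier et al., 2022, Proposition 2.1). For a Borel distribution $\mathbb P$ on $\mathcal X\times\mathcal Y$, the two adversarial risks are
$$\mathcal R_{\phi_\varepsilon}(f)=\mathbb E\,\phi(m_f(x,y)),\qquad \mathcal R_\varepsilon(f)=\mathbb P\big[\exists x'\in B_\varepsilon(x):\operatorname{sign}f(x')\ne y\big].$$
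Their infima over $\mathcal F$ are $\mathcal R^\star_{\phi_\varepsilon}$ and $\mathcal R^\star_\varepsilon$.

### 2.2 Existing Results for Global Minimization

A loss is adversarially consistent if, for every $\mathbb P$, each minimizing sequence of $\mathcal R_{\phi_\varepsilon}$ also minimizes $\mathcal R_\varepsilon$. The relevant quantity is the *calibration gap*
$$\Delta(\phi)=\phi(0)-\inf_\alpha\tfrac12\big(\phi(\alpha)+\phi(-\alpha)\big).$$

**Theorem 2.1 (Frank and Niles-Weed, 2023; Frank, 2025).** Let $\mathcal X=\mathbb R^d$, and let $\phi:\mathbb R\to\mathbb R_+$ be continuous and non-increasing, with limit $0$ at $+\infty$. Then $\phi$ is adversarially consistent if and only if $\Delta(\phi)>0$. In that case,
$$\mathcal R_\varepsilon(f)-\mathcal R^\star_\varepsilon\le\big(\mathcal R_{\phi_\varepsilon}(f)-\mathcal R^\star_{\phi_\varepsilon}\big)/\Delta(\phi).$$

Our proofs do not use this theorem.

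### 2.3 Calibration and Consistency at a Given Radius

**Definition 2.2 (Locally minimizing sequence).** For $\delta\in(0,2]$, the local gap of $f\in\mathcal F$ is
$$G_\delta(f)=\mathcal R_{\phi_\varepsilon}(f)-\inf\{\mathcal R_{\phi_\varepsilon}(g):g\in\mathcal F,\ \|g-f\|_\infty\le\delta\}.$$
A sequence $(f_n)$ is *$\delta$-minimizing* if $G_\delta(f_n)\to0$. It is *locally minimizing* if it is $\delta$-minimizing for some $\delta$.

The $2$-minimizing sequences are the usual minimizing sequences. Every local minimizer gives a constant locally minimizing sequence.

**Definition 2.3 (Local ratio).** We denote by $\Gamma_\delta(\phi)$ the smallest $\Gamma\ge1$ such that
$$\limsup_n\mathcal R_\varepsilon(f_n)\le\Gamma\,\mathcal R_\varepsilon^\star$$
for every $\mathbb P$ and every $\delta$-minimizing sequence. It is $+\infty$ if there is no such $\Gamma$. The *local ratio* is $\Gamma(\phi)=\sup_{\delta}\Gamma_\delta(\phi)$, and $\phi$ is *locally consistent* if $\Gamma(\phi)=1$.

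**Remark 1.** By uniform continuity, $\Gamma(\phi)$ does not depend on which odd increasing homeomorphism identifies $[-M,M]$ with $[-1,1]$. Compactness of the score range does matter. With the usual distance on $\mathbb R$, the sequence $f_n\equiv-n$ would be locally minimizing for every bounded monotone loss and every distribution.

The pointwise counterparts of these notions involve the conditional risks
$$\mathcal C_\phi(\eta,\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha),\qquad \mathcal C_\le(\eta,\alpha)=\eta\mathbf 1_{\alpha\le0}+(1-\eta)\mathbf 1_{\alpha\ge0}.$$
The second one counts a zero score as an error for both labels.

**Definition 2.4 (Stable pair).** A pair $(\eta,\alpha)\in[0,1]\times[-1,1]$ is *$\delta$-stable* if $\alpha$ minimizes $\mathcal C_\phi(\eta,\cdot)$ on $[\alpha-\delta,\alpha+\delta]\cap[-1,1]$.

## 3 Solving Local Consistency

### 3.1 A Necessary and Sufficient Condition at Every Radius

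Our main result says that an affine guarantee holds for all distributions exactly when it holds for stable pairs.

**Theorem 3.1 (Local calibration equals local consistency).** Let $\phi$ be a margin loss, $\delta\in(0,2]$, $\Gamma\in[1,\infty)$ and $c\ge0$. The following are equivalent.

1. Every $\delta$-stable pair satisfies $\mathcal C_\le(\eta,\alpha)\le\Gamma\min(\eta,1-\eta)+c$.
2. For every $\mathbb P$, every $\delta$-minimizing sequence satisfies $\limsup_n\mathcal R_\varepsilon(f_n)\le\Gamma\mathcal R^\star_\varepsilon+c$.
3. For every $\xi>0$ there is $\zeta>0$ such that, for all $\mathbb P$ and all $f\in\mathcal F$,
$$G_\delta(f)\le\zeta\implies\mathcal R_\varepsilon(f)\le\Gamma\mathcal R^\star_\varepsilon+c+\xi.$$

The proof is in Appendix A. We compare $f$ with monotone functions of the pair $(f,h)$, where $h$ is a nearly optimal classifier. Monotonicity controls the adversary and leaves a non-convex isotonic problem. We then show that a local solution of that problem decomposes into stable pairs, with no loss in the radius.

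For $\delta=2$, a stable pair with $\alpha\ne0$ always has an optimal sign. By symmetry, some pair $(\eta,0)$ is stable if and only if $(\frac12,0)$ is. Hence $\Gamma_2(\phi)=1$ if and only if $\Delta(\phi)>0$, which is the criterion of Theorem 2.1.

At the other extreme, the ratio has a closed form. With the conventions $a/0=+\infty$ for $a>0$ and $\sup\emptyset=0$, let
$$\Lambda(\phi)=\sup_{0\le s<t\le1}\frac{\phi(s)-\phi(t)}{\phi(-t)-\phi(-s)},$$
$$\Theta(\phi)=\sup\Big\{\frac1{\min(\eta,1-\eta)}:\ 0\text{ is a local minimizer of }\mathcal C_\phi(\eta,\cdot)\Big\}.$$

**Theorem 3.2 (The local ratio).** For every margin loss, $\Gamma(\phi)=\max\big(\Lambda(\phi),\Theta(\phi)\big)$.

The proof is in Appendix B. The two terms correspond to two ways of failing. The term $\Lambda$ measures how far a wrong decision can be outvoted and still be locally optimal. The term $\Theta$ accounts for scores that stall at zero, where the adversary can obtain either sign.

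### 3.2 Negative results

No loss avoids both failures.

**Corollary 3.1.** Every margin loss has $\Gamma(\phi)>1$.

Indeed, if $\Lambda(\phi)\le1$, then $\phi(\alpha)+\phi(-\alpha)$ is minimal at $0$, so $\Theta(\phi)\ge2$.

**Corollary 3.2.** If $\phi$ is convex and differentiable at $0$ with $\phi'(0)<0$, or if $\phi-\phi(0)$ is odd, then $\Gamma(\phi)=2$. The $\rho$-margin loss $\min(1,(1-\alpha/\rho)_+)$ on $[-\rho,\rho]$ has $\Gamma(\phi)=\infty$.

In the first two cases, $\Lambda\le1$ and $0$ is a local minimizer only for $\eta=\frac12$. The $\rho$-margin loss is constant on negative scores, so $\Lambda=\infty$. Consistency alone therefore gives no protection against bad local minima.

The obstruction in Corollary 3.1 is not specific to margin losses. For a general loss $L(x,y,f)$, define locally minimizing sequences using the risk $\mathbb E\,L(x,y,f)$.

**Proposition 3.1.** Suppose that, for some $x_0$, the two maps $f\mapsto L(x_0,\pm1,f)$ are bounded and uniformly continuous on $\mathcal F$. Then some distribution has a locally minimizing sequence for $L$ that does not minimize $\mathcal R_\varepsilon$.

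We prove this in Appendix C.

### 3.3 Positive results

Take $M=\infty$, $\tau>0$ and a positive even probability density $p$. In the original scores,
$$\phi_{p,\tau}(\alpha)=\int_{\alpha-\tau}^\infty p(u)\,du$$
is a shifted odd loss in the sense of Meunier et al. (2022).

**Proposition 3.2 (Shifted odd losses).** If $p(u-\tau)>p(u+\tau)$ for almost every $u>0$, then
$$\Gamma(\phi_{p,\tau})=\operatorname*{ess\,sup}_{u>0}\frac{p(u-\tau)}{p(u+\tau)}.$$
For the shifted sigmoid $\phi(\alpha)=(1+e^{\alpha-\tau})^{-1}$, with $\theta=\tanh(\tau/2)$,
$$\Gamma_\delta(\phi)=e^\tau\,\frac{1+\theta(1-\delta)}{1-\theta(1-\delta)},\qquad \Gamma(\phi)=e^{2\tau}.$$

Thus **every local minimizer of the adversarial shifted sigmoid risk is within a factor $e^{2\tau}$ of the optimal adversarial $0/1$ risk**. This holds for every distribution, input space and attack level, and the factor cannot be improved.

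| Loss | Consistent | Local ratio |
|---|---|---|
| Logistic, hinge ($M<\infty$) | no | $2$ |
| Sigmoid | no | $2$ |
| Shifted sigmoid | yes | $e^{2\tau}$ |
| $\phi_{p,\tau}$ with $p(u)=\frac12e^{-\lvert u\rvert}$ | yes | $e^{2\tau}$ |
| $\phi_{p,\tau}$ with Gaussian $p$ | yes | $\infty$ |
| $\rho$-margin | yes | $\infty$ |

A small shift improves the local ratio, but it also shrinks the calibration gap and so weakens the bound of Theorem 2.1. The next result gives the exact trade-off.

**Proposition 3.3 (Optimal trade-off).** If a margin loss takes values in $[0,1]$ and $\Gamma(\phi)\le\Gamma<\infty$, then
$$\Delta(\phi)\le\frac12\cdot\frac{\Gamma-1}{\Gamma+1}.$$
For every $\Gamma>1$, equality is attained by the shifted odd loss $\phi_{p,\tau}$ with
$$p(u)\propto\Gamma^{-k}\quad\text{for }(2k-1)\tau\le|u|<(2k+1)\tau,\quad k=0,1,\dots$$

The shifted sigmoid has $\Delta=\frac12\tanh(\tau/2)$, which is at least half of the best value $\frac12\tanh\tau$ for its ratio. Both propositions are proved in Appendix D.

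## 4 Towards Training Procedures

### 4.1 Rates for Local Search

When scores cannot stall at zero, the error depends linearly on the local gap.

**Theorem 4.1.** Suppose that $\Lambda(\phi)<\infty$ and $\Theta(\phi)=0$. For every $\delta\in(0,2]$ there is a constant $K$, depending only on $\phi$ and $\delta$, such that for all $\mathbb P$ and $f$,
$$\mathcal R_\varepsilon(f)\le\Gamma(\phi)\,\mathcal R^\star_\varepsilon+K\,G_\delta(f).$$
For the shifted sigmoid with $\tau,\delta\le1$, one can take $K=52/(\tau\delta^2)$.

Letting the shift depend on the number of steps restores convergence to the optimal risk, from any starting point.

**Corollary 4.1.** Let $\delta\le1$ and $N\ge\delta^{-2}$, and use the shifted sigmoid with $\tau=1/(\delta\sqrt N)$. Suppose that
$$\mathcal R_{\phi_\varepsilon}(f_{k+1})\le\mathcal R_{\phi_\varepsilon}(f_k)-\tfrac12G_\delta(f_k)\qquad(0\le k<N).$$
Then
$$\frac1N\sum_{k<N}\mathcal R_\varepsilon(f_k)\le\mathcal R^\star_\varepsilon+\frac{108}{\delta\sqrt N}.$$

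The proofs are in Appendix E. The corollary counts improvement steps and makes no claim about the cost of one step.

### 4.2 Restricted Classes

So far, a classifier has been compared with all nearby measurable functions. When the inputs have a density, it is enough to compare it with mixtures of itself and a fixed model.

**Theorem 4.2.** Let $\mathcal X=\mathbb R^d$ with any norm, and let the input marginal of $\mathbb P$ be absolutely continuous. Let $\phi$ be a margin loss of class $C^1$ on $[-1,1]$, with $\phi'<0$, that is strictly concave near $0$. Let $\mathcal H\subset\mathcal F$ be such that every Lipschitz function in $\mathcal F$ is a locally uniform limit of elements of $\mathcal H$.

Suppose that $(f_n)\subset\mathcal F$ satisfies, for some $s_0\in(0,1]$,
$$\liminf_n\Big[\mathcal R_{\phi_\varepsilon}\big((1-s)f_n+sg\big)-\mathcal R_{\phi_\varepsilon}(f_n)\Big]\ge0\quad\text{for all }g\in\mathcal H,\ s\in[0,s_0].$$
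Then $\limsup_n\mathcal R_\varepsilon(f_n)\le\Gamma(\phi)\,\mathcal R^\star_\varepsilon$.

The proof, in Appendix F, uses the fact that taking infima over balls makes the sequence of margins compact.

The shifted sigmoid satisfies the assumptions. As an example, let $\mathcal H_1\subset\mathcal H_2\subset\cdots$ be convex classes with union $\mathcal H$, such as bounded splines on refining grids. The theorem applies if $f_n\in\mathcal H_n$ is optimal up to $o(1)$ among the elements of $\mathcal H_n$ within distance $2s_0$ of it. The empirical risk can replace the true risk here if their difference tends to zero uniformly over $\mathcal H_n$.

## 5 Related Work and Discussions

**Adversarial consistency.** Bao et al. (2020) and Awasthi et al. (2021) studied adversarial calibration for restricted classes. The works closest to ours are those of Meunier et al. (2022), Frank and Niles-Weed (2023) and Frank (2025). Their general consistency arguments compare the surrogate risk with its global infimum through a minimax theorem, a comparison that does not become tight along locally minimizing sequences. The oscillating sequence in our lower bound for $\Theta$ is due to Meunier et al.

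**Optimization of adversarial risks.** Zou, Frei and Gu (2021) obtained constant-factor guarantees for Euclidean adversarial training with a sigmoidal loss, for halfspaces and under distributional assumptions. Li and Telgarsky (2023) treated convex losses with a tuned threshold. They also showed that continuous functions approach the optimal adversarial surrogate risk, and Appendix F proves a variant of this fact. Our guarantees are exact and distribution-free, but they concern neighbourhoods in function space. A fixed network may have further local minima in its parameters.

**Tools from other areas.** The local ratio is an analogue of the locality gap in combinatorial optimization (Arya et al., 2004). We use isotonic regression (Barlow et al., 1972), monotone selection of minimizers (Topkis, 1978) and random thresholding (Chan, Esedoḡlu and Nikolova, 2006). Błasiok et al. (2023) used optimality under post-processing to explain the calibration of probability forecasts. The ratio in Proposition 3.2 is a one-sided form of the likelihood ratio bounded in differential privacy. Proposition 3.3 mirrors the usual total variation bound for private mechanisms, and its extremal density is a staircase of the kind studied by Geng and Viswanath (2016).

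## 6 Conclusion

At every radius, the worst-case behaviour of local minimization in binary adversarial classification is decided by a one-dimensional problem. Every margin loss loses a factor greater than one, and consistent losses differ widely in how much they lose. The shift proposed by Meunier et al. has an exact price, $e^{2\tau}$ for the sigmoid, and their family contains losses with the best possible trade-off. We leave open the multiclass case and local minimization in the parameters of a fixed model.

# Appendix

## A Proof of Theorem 3.1

Give $Z=[-1,1]\times\{-1,+1\}$ the product order, and write its points as $z=(t,b)$. A *$\delta$-move* is a non-decreasing map $T:Z\to[-1,1]$ with $|T(t,b)-t|\le\delta$. Such a map is Borel.

Given $f\in\mathcal F$ and a Borel map $h:\mathcal X\to\{-1,+1\}$, attach to $(x,y)\sim\mathbb P$ the worst-case scores
$$t=y\,m_f(x,y),\qquad b=y\,m_h(x,y).$$
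Then
$$\mathcal R_\varepsilon(f)\le\mathbb P[yt\le0],\qquad\mathcal R_\varepsilon(h)=\mathbb P[b\ne y].\tag{1}$$
The infimum of $\mathcal R_\varepsilon(h)$ over such $h$ is $\mathcal R_\varepsilon^\star$. We need three lemmas.

**Lemma A.1.** If $T:Z\to[-1,1]$ is non-decreasing, then $g=T(f,h)$ satisfies $m_g\ge yT(t,b)$. In particular, for every $\delta$-move,
$$\mathbb E\,\phi(yt)\le\mathbb E\,\phi(yT(t,b))+G_\delta(f).\tag{2}$$

*Proof.* Let $x'\in B_\varepsilon(x)$. If $y=1$, then $(f(x'),h(x'))\ge(t,b)$. If $y=-1$, the inequality is reversed. In both cases $yg(x')\ge yT(t,b)$. For a $\delta$-move we have $\|g-f\|_\infty\le\delta$, and (2) follows because $\phi$ is non-increasing. ∎

We will repeatedly use the identity
$$\mathcal C_\phi(\eta,\alpha)=\phi(-\alpha)-\eta\,v(\alpha).\tag{3}$$
Let $A(\eta,[p,q])$ be the smallest minimizer of $\mathcal C_\phi(\eta,\cdot)$ on $[p,q]\subset[-1,1]$. By Berge's maximum theorem it is lower semicontinuous in $(\eta,p,q)$, hence Borel.

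**Lemma A.2.** $A(\eta,[p,q])$ is non-decreasing in $(\eta,p,q)$.

*Proof.* Let $(\eta,p,q)\le(\eta',p',q')$, with corresponding values $\alpha$ and $\alpha'$, and suppose that $\alpha'<\alpha$. Then both points lie in both intervals. Since $\alpha$ is the smallest minimizer, $\mathcal C_\phi(\eta,\alpha)<\mathcal C_\phi(\eta,\alpha')$. By (3), the same strict inequality holds for $\eta'$. This contradicts the optimality of $\alpha'$. ∎

**Lemma A.3 (Decomposition into stable pairs).** Let $\mu$ be a probability measure on $Z$ and let $\eta:Z\to[0,1]$ be Borel. Suppose that every $\delta$-move $T$ satisfies
$$\int\mathcal C_\phi(\eta,t)\,d\mu\le\int\mathcal C_\phi(\eta,T)\,d\mu.\tag{4}$$
Then there is a Borel map $\bar\eta:Z\to[0,1]$ such that:

- (a) $\int(\eta-\bar\eta)\,\psi(t,\bar\eta)\,d\mu=0$ for every bounded Borel $\psi$;
- (b) $\int(\eta-\bar\eta)\,b\,d\mu\le0$;
- (c) the pair $(\bar\eta(t,b),t)$ is $\delta$-stable $\mu$-almost everywhere.

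*Proof.* For an interval $J\subset[-1,1]$, put $Z_J=J\times\{-1,+1\}$. Let $\eta_J$ be the projection of $\eta$, in $L^2(\mu|_{Z_J})$, onto the closure of the cone of bounded non-decreasing functions.

Truncation to $[0,1]$ preserves this cone and does not increase the distance to $\eta$, so $\eta_J$ takes values in $[0,1]$. By taking the upper limit of an almost everywhere convergent approximating sequence, we may choose $\eta_J$ non-decreasing everywhere. It satisfies
$$\int_{Z_J}(\eta-\eta_J)\,k\,d\mu\le0\quad\text{for bounded non-decreasing }k,\tag{5}$$
$$\int_{Z_J}(\eta-\eta_J)\,\psi(\eta_J)\,d\mu=0\quad\text{for bounded Borel }\psi.\tag{6}$$
Inequality (5) is the usual property of a projection onto a cone. For Lipschitz $\psi$, equation (6) holds because $\eta_J\pm s\psi(\eta_J)$ is non-decreasing for small $s$. A monotone class argument extends it to bounded Borel $\psi$. Conversely, a bounded non-decreasing function that satisfies (5), and satisfies (6) for $\psi=\mathrm{id}$, is the projection.

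Call $J$ *short* if its length is at most $\delta$.

*Step 1: on a short interval, the projection does not pool different scores.* Let $J$ be short and closed. Set $T=A(\eta_J,J)$ on $Z_J$ and $T=t$ elsewhere. By Lemma A.2, this is a $\delta$-move. With all integrals taken over $Z_J$ against $\mu$,
$$\int\mathcal C_\phi(\eta,t)\le\int\mathcal C_\phi(\eta,T)=\int\mathcal C_\phi(\eta_J,T)\le\int\mathcal C_\phi(\eta_J,t).$$
These relations use (4), then (3) and (6), then the definition of $T$. By (3), they give $\int(\eta-\eta_J)v(t)\ge0$.

For $s\in J$, let $F(s)=\int(\eta-\eta_J)\mathbf 1_{t>s}$. By (5), $F\le0$. Since $\int(\eta-\eta_J)=0$, Fubini's theorem yields
$$\int_JF(s)\,dv(s)=\int(\eta-\eta_J)v(t)\ge0.$$
The function $v$ is strictly increasing and $F$ is right-continuous, so $F\equiv0$. Consequently,
$$\int_{Z_{J'}}(\eta-\eta_J)\,d\mu=0\quad\text{for every interval }J'\subset J.\tag{7}$$

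*Step 2: the projections agree on overlaps.* Let $J'\subset J$ be an interval, and let $k$ be bounded and non-decreasing on $Z_{J'}$. Extend $k$ to $Z_J$ by $\inf k$ to the left of $J'$ and by $\sup k$ to the right. By (5) and (7),
$$\int_{Z_{J'}}(\eta-\eta_J)\,k\,d\mu\le0.$$
Apply this with $k=\eta_J$ to $J'$ and to each component of $J\setminus J'$. The resulting integrals are non-positive and sum to zero by (6), so each one vanishes. The characterization of the projection now gives $\eta_J=\eta_{J'}$ almost everywhere on $Z_{J'}$.

Partition $[-1,1]$ into finitely many short intervals $J_i$, and put $\bar\eta=\eta_{J_i}$ on $Z_{J_i}$. Applying the preceding paragraph to closures and intersections shows that $\bar\eta=\eta_J$ almost everywhere on $Z_J$, for every short $J$.

Equation (6) therefore gives (a) for functions of the form $\mathbf 1_J(t)\psi(\bar\eta)$ with $J$ short. The monotone class theorem gives (a) in general. Summing (5) over the $J_i$, with $k=b$, gives (b).

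*Step 3: stability.* Let $Z_0$ be a set of full measure such that $\bar\eta=\eta_J$ on $Z_0\cap Z_J$ for all short closed $J$ with rational endpoints. If $(t,b)\le(t',b')$ lie in $Z_0$ and $t'-t<\delta$, then one such $J$ contains both $t$ and $t'$. Hence $\bar\eta(t,b)\le\bar\eta(t',b')$.

On $Z_0$, define
$$T^-=A\big(\bar\eta,[t-\delta,t]\cap[-1,1]\big),\qquad T^+=A\big(\bar\eta,[t,t+\delta]\cap[-1,1]\big).$$
Both maps are non-decreasing on $Z_0$. When $t'-t<\delta$, this follows from Lemma A.2. When $t'-t\ge\delta$, the interval used at $t$ lies to the left of the interval used at $t'$. Each map extends to a $\delta$-move by
$$z=(t,b)\mapsto\sup\Big(\{-1,\ t-\delta\}\cup\{T^\pm(z'):z'\in Z_0,\ z'\le z\}\Big).$$

On $Z_0$, the maps $T^\pm$ are functions of $(t,\bar\eta)$. By (a) and (3), we may therefore replace $\eta$ by $\bar\eta$ on both sides of (4):
$$\int\mathcal C_\phi(\bar\eta,t)\,d\mu\le\int\mathcal C_\phi(\bar\eta,T^\pm)\,d\mu.$$
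The integrands satisfy the reverse inequality on $Z_0$, so they are equal almost everywhere. Thus $t$ is optimal on both half-intervals, which is (c). ∎

We can now prove the theorem. The implication $3\Rightarrow2$ is immediate.

*Proof of $1\Rightarrow3$.* Suppose that 3 fails. Then there are $\xi>0$ and pairs $(\mathbb P_n,f_n)$ for which $G_\delta(f_n)\to0$ and
$$\mathcal R_\varepsilon(f_n)>\Gamma\mathcal R_\varepsilon^\star+c+\xi,$$
all quantities being computed under $\mathbb P_n$. Choose $h_n$ with $\mathcal R_\varepsilon(h_n)\le\mathcal R^\star_\varepsilon+1/n$ under $\mathbb P_n$.

Along a subsequence, the laws of $(t,b,y)$ converge weakly to a law $\nu$ on the compact space $Z\times\mathcal Y$. The set $\{yt\le0\}$ is closed, and $\{b\ne y\}$ is both open and closed. So (1) gives
$$\nu[yt\le0]\ge\Gamma\,\nu[b\ne y]+c+\xi.\tag{8}$$

Let $\mu$ be the marginal of $\nu$ on $Z$, and let $\eta=\nu[y=1\mid t,b]$. Passing to the limit in (2) proves (4) for continuous $\delta$-moves.

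An arbitrary $\delta$-move is a pointwise limit of continuous ones. To see this, interpolate both functions $T(\cdot,\pm1)$ linearly on common finite grids containing $\pm1$. Let the grids increase to a dense set containing all discontinuities. Interpolation preserves the order and the bound $|T-t|\le\delta$. By dominated convergence, (4) holds for all $\delta$-moves.

Take $\bar\eta$ from Lemma A.3. By (a), (c) and assertion 1,
$$\nu[yt\le0]=\int\mathcal C_\le(\bar\eta,t)\,d\mu\le\Gamma\int\min(\bar\eta,1-\bar\eta)\,d\mu+c.$$
By (b),
$$\nu[b\ne y]=\int\Big(\tfrac12-(\eta-\tfrac12)b\Big)d\mu\ge\int\Big(\tfrac12-(\bar\eta-\tfrac12)b\Big)d\mu\ge\int\min(\bar\eta,1-\bar\eta)\,d\mu.$$
These two inequalities contradict (8).

*Proof of $2\Rightarrow1$.* Let $(\eta,\alpha)$ be $\delta$-stable. Let $\mathbb P$ put mass $\eta$ on $(x_0,1)$ and mass $1-\eta$ on $(x_0,-1)$. Then $\mathcal R^\star_\varepsilon=\min(\eta,1-\eta)$, and every $g$ satisfies $\mathcal R_{\phi_\varepsilon}(g)\ge\mathcal C_\phi(\eta,g(x_0))$.

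If $\alpha\ne0$, the constant $f\equiv\alpha$ has $G_\delta(f)=0$ and $\mathcal R_\varepsilon(f)=\mathcal C_\le(\eta,\alpha)$.

If $\alpha=0$, let $f_n$ equal $-1/n$ at $x_0$ and $1/n$ elsewhere. Then $\mathcal R_\varepsilon(f_n)=1=\mathcal C_\le(\eta,0)$. By continuity and stability,
$$G_\delta(f_n)\le\phi(-1/n)-\min_{|\beta|\le\min(1,\,\delta+1/n)}\mathcal C_\phi(\eta,\beta)\longrightarrow0.$$
In both cases, assertion 2 gives the required inequality. ∎

## B Proof of Theorem 3.2

By Theorem 3.1, $\Gamma(\phi)$ is the smallest $\Gamma\ge1$ such that $\mathcal C_\le(\eta,\alpha)\le\Gamma\min(\eta,1-\eta)$ whenever $\alpha$ is a local minimizer of $\mathcal C_\phi(\eta,\cdot)$. The pairs with $\alpha=0$ impose exactly $\Gamma\ge\Theta$.

For the other pairs, symmetry lets us assume $\alpha>0$. Put $\lambda=(1-\eta)/\eta\in[0,\infty]$. The constraint is then $\Gamma\ge\max(1,\lambda)$. Comparing $\alpha$ with a nearby $s\in[0,\alpha)$ gives
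$$(1-\eta)\big(\phi(-\alpha)-\phi(-s)\big)\le\eta\big(\phi(s)-\phi(\alpha)\big),$$
so $\lambda\le\Lambda$.

Conversely, let $0\le\lambda<\Lambda$ and $\eta=1/(1+\lambda)$. There are $0\le s<t$ with $\mathcal C_\phi(\eta,t)<\mathcal C_\phi(\eta,s)$. Any minimizer of $\mathcal C_\phi(\eta,\cdot)$ on $[s,1]$ exceeds $s$. It is therefore a positive local minimizer on $[-1,1]$.

Hence $\Gamma(\phi)=\max(1,\Lambda,\Theta)$. If $\Lambda\le1$, then $0$ minimizes $\mathcal C_\phi(\frac12,\cdot)$ and $\Theta\ge2$. The term $1$ can thus be dropped. ∎

## C Proof of Proposition 3.1

Suppose that every locally minimizing sequence minimizes $\mathcal R_\varepsilon$. Consider the distributions with the single input $x_0$ and $\mathbb P[y=1]=\eta$. Call $f$ *negative* if $f<0$ on $B_\varepsilon(x_0)$, and *split* if $\operatorname{sign}f$ is not constant there.

Let $C_-(\eta)$, $C_0(\eta)$ and $C(\eta)$ be the infima of the $L$-risk over negative, split and arbitrary functions. All three are Lipschitz in $\eta$, because $L(x_0,\pm1,\cdot)$ is bounded.

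Split functions have $0/1$ risk $1$, so $C_0(\frac12)>C(\frac12)$. For $\eta<\frac12$, every minimizing sequence must eventually be negative, so $C_-(\eta)=C(\eta)$. By continuity, there is $\eta>\frac12$ with $C_-(\eta)<C_0(\eta)$.

For this $\eta$, take negative functions $f_n$ whose risks tend to $C_-(\eta)$. By uniform continuity, there is $\delta>0$ such that, for large $n$, no split function is within distance $\delta$ of $f_n$. Then $f_n<-\delta$ on the ball, since changing one value there to $0$ produces a split function. Every function within distance $\delta$ of $f_n$ is therefore negative.

Hence $(f_n)$ is $\delta$-minimizing. But $\mathcal R_\varepsilon(f_n)=\eta>1-\eta=\mathcal R^\star_\varepsilon$, a contradiction. ∎

## D Proofs of Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* Both $\Lambda$ and $\Theta$ can be computed in the original scores. For $0\le s<t$,
$$\phi(s)-\phi(t)=\int_s^tp(u-\tau)\,du,\qquad\phi(-t)-\phi(-s)=\int_s^tp(u+\tau)\,du.$$
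By Lebesgue differentiation, $\Lambda$ is the stated essential supremum.

The assumption on $p$ makes $\phi(\alpha)+\phi(-\alpha)$ strictly decreasing for $\alpha\ge0$. If $0$ were a local minimizer for some $\eta$, it would be one for $1-\eta$ by symmetry, and for $\frac12$ by averaging. So $\Theta=0$, and Theorem 3.2 gives the first claim.

In the coordinate $u=\tanh(\alpha/2)$, the shifted sigmoid is
$$\phi(u)=\frac{(1+\theta)(1-u)}{2(1-\theta u)},\qquad\phi'(u)=-\frac{1-\theta^2}{2(1-\theta u)^2}.\tag{9}$$
It is strictly concave, so stable pairs have score $\pm1$. By concavity, $(\eta,1)$ is $\delta$-stable exactly when $\mathcal C_\phi(\eta,1)\le\mathcal C_\phi(\eta,1-\delta)$. This condition reads
$$\frac{1-\eta}\eta\le\frac{\phi(1-\delta)-\phi(1)}{\phi(-1)-\phi(\delta-1)}=\frac{1+\theta}{1-\theta}\cdot\frac{1+\theta(1-\delta)}{1-\theta(1-\delta)}.$$
The right side is at least $1$, and $(1+\theta)/(1-\theta)=e^\tau$. Theorem 3.1 gives $\Gamma_\delta$, and letting $\delta\to0$ gives $e^{2\tau}$. ∎

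*Proof of Proposition 3.3.* For $\alpha>0$, put $a=\phi(0)-\phi(\alpha)$ and $a'=\phi(-\alpha)-\phi(0)$. Then $a+a'\le1$, and $a\le\Gamma a'$ by Theorem 3.2. Thus
$$a-a'\le\frac{\Gamma-1}{\Gamma+1}(a+a')\le\frac{\Gamma-1}{\Gamma+1}.$$
The supremum of $(a-a')/2$ over $\alpha$ is $\Delta(\phi)$, which proves the bound.

The staircase density satisfies $p(u-\tau)=\Gamma p(u+\tau)$ for almost every $u>0$. Its loss therefore has local ratio $\Gamma$. It also has $a=\Gamma a'$ for all $\alpha>0$, and $a+a'=1$ at $\alpha=\infty$. So equality holds. ∎

## E Proofs of Theorem 4.1 and Corollary 4.1

*Proof of Theorem 4.1.* Here $\Gamma(\phi)=\Lambda>1$. Fix $f$ and $h$ as in Appendix A, and write $m=yt$ and $G=G_\delta(f)$.

*Scores near zero.* Let $e(\alpha)=\frac12(\phi(\alpha)+\phi(-\alpha))$, so that $\phi(y\alpha)=e(\alpha)-yv(\alpha)/2$. Let $a$ minimize $e$ on $[0,\delta/2]$. Since $\Theta=0$, we have $e(a)<e(0)$. Choose $\kappa\in(0,a)$ such that
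$$c_1:=\min_{[0,\kappa]}e-e(a)>0.$$

Draw a threshold $S\in[-a,a]$ with distribution function $\frac12+\frac{v(s)}{2v(a)}$. Let $T(t,b)=a\operatorname{sign}(t-S)$ if $|t|\le a$, and $T(t,b)=t$ otherwise. This is a $\delta$-move. For $|t|\le a$, we have $e(T)=e(a)$ and $\mathbb E_Sv(T)=v(t)$. Averaging (2) over $S$ gives
$$c_1\,\mathbb P[|t|\le\kappa]\le\mathbb E\big[(e(t)-e(a))\mathbf 1_{|t|\le a}\big]\le G.\tag{10}$$

*Scores of the wrong sign.* Since $\Lambda<\infty$, the loss is strictly decreasing on $[-1,0]$. Hence
$$c_2:=\min_{s\in[-1,-\kappa]}\big(\phi(s)-\phi(s+\kappa)\big)>0.$$
Put $U(s)=s$ for $s\ge0$. For $s<0$, define $U(s)\in[s,0]$ by
$$\phi(U(s))=\max\big(\phi(s)-c_2,\ \phi(0)\big).$$
Then $U$ is non-decreasing and $s\le U(s)\le s+\kappa$. So $T(t,b)=b\,U(bt)$ is a $\delta$-move.

- If $b=y$, then $yT=U(m)$. The loss does not increase, and it decreases by $c_2$ when $m\le-\kappa$.
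- If $b\ne y$, then $yT=-U(-m)$. The loss is unchanged when $m\le0$. When $m>0$, the definition of $\Lambda$ bounds its increase by $\Lambda\big(\phi(-m)-\phi(U(-m))\big)\le\Lambda c_2$.

By (2),
$$\mathbb P[b=y,\ m\le-\kappa]\le\Lambda\,\mathbb P[b\ne y,\ m>0]+G/c_2.\tag{11}$$

Combining (1), (10) and (11),
$$\begin{aligned}\mathcal R_\varepsilon(f)&\le\mathbb P[|t|\le\kappa]+\mathbb P[b=y,\ m\le-\kappa]+\mathbb P[b\ne y,\ m\le0]\\&\le\Lambda\,\mathcal R_\varepsilon(h)+(c_1^{-1}+c_2^{-1})\,G.\end{aligned}$$
Taking the infimum over $h$ proves the bound with $K=c_1^{-1}+c_2^{-1}$.

For the shifted sigmoid, (9) gives
$$e(0)-e(u)=\frac{\theta(1-\theta^2)u^2}{2(1-\theta^2u^2)},\qquad|\phi'|\ge\tfrac12e^{-\tau}.$$
Take $a=\delta/2$ and $\kappa=\delta/4$. For $\tau\le1$, we have $\theta\ge0.46\tau$ and $1-\theta^2\ge0.78$. Therefore
$$c_1\ge\tfrac3{32}\theta(1-\theta^2)\delta^2\ge\tau\delta^2/30,\qquad c_2\ge\delta e^{-\tau}/8\ge\delta/22.$$
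For $\delta\le1$, this gives $K\le52/(\tau\delta^2)$. ∎

*Proof of Corollary 4.1.* The surrogate risk lies in $[0,1]$, so $\sum_{k<N}G_\delta(f_k)\le2$. Also $\mathcal R^\star_\varepsilon\le\frac12$, and $e^{2\tau}-1\le8\tau$ for $\tau\le1$. By Theorem 4.1, the average excess risk is at most
$$4\tau+\frac{104}{\tau\delta^2N}=\frac{108}{\delta\sqrt N}.\qquad∎$$

## F Proof of Theorem 4.2

Strict concavity near $0$ gives $\Theta=0$, so $\Gamma(\phi)=\Lambda>1$. Pass to a subsequence along which $\mathcal R_\varepsilon(f_n)$ converges to its upper limit.

*Step 1: the margins converge along a further subsequence.* Fix $y$ and a rational $q$, and let
$$D_n(x)=\min\big(2\varepsilon,\ \operatorname{dist}(x,\{yf_n<q\})\big),$$
where the distance to the empty set is infinite. Then
$$\{D_n<\varepsilon\}\subset\{m_{f_n}(\cdot,y)<q\}\subset\{D_n\le\varepsilon\}.$$
By the Arzelà–Ascoli theorem, a subsequence of $(D_n)$ converges locally uniformly to a $1$-Lipschitz function $D$. The indicators of the middle sets then converge outside $\{D=\varepsilon\}$.

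This level set is Lebesgue-null. Indeed, suppose that $D(x)=\varepsilon$. A limit of nearly closest points gives $z$ with $\|z-x\|=\varepsilon$ and $D(z)=0$. So $D$ decreases at unit rate from $x$ to $z$, and it cannot have zero gradient at $x$. But a Lipschitz function has zero gradient almost everywhere on each level set.

A diagonal extraction over $(y,q)$, together with absolute continuity, gives $m_{f_n}\to m$ almost surely for some $m$.

*Step 2: all Borel functions can be used as tests.* We claim that
$$\mathbb E\,\phi(m)\le\mathbb E\,\phi\big((1-s)m+s\,m_g\big)\quad\text{for all }g\in\mathcal F,\ s\in[0,s_0].\tag{12}$$
For $g\in\mathcal H$, this follows from the hypothesis, dominated convergence and the inequality
$$m_{(1-s)f_n+sg}\ge(1-s)m_{f_n}+s\,m_g.$$
Locally uniform convergence implies pointwise convergence of margins, so (12) extends to Lipschitz $g$.

Now let $g\in\mathcal F$ and $\zeta>0$. By Lusin's theorem, $\ell=m_g(\cdot,1)$ is continuous on a nonempty compact set $Q$ with $\mathbb P[x\notin Q]\le\zeta$. Define
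$$g_j(z)=\max\Big(-1,\ \max_{x\in Q}\big[\ell(x)-j(\|x-z\|-\varepsilon)_+\big]\Big).$$
These are Lipschitz elements of $\mathcal F$, and $m_{g_j}(x,1)\ge m_g(x,1)$ on $Q$.

For the other label, fix $x'$. Suppose that $z_j\in B_\varepsilon(x')$ and $g_j(z_j)>-1$, with the inner maximum attained at $x_j$. Then $\|x_j-z_j\|\le\varepsilon+2/j$ and $g_j(z_j)\le\ell(x_j)$. Any limit point $(x,z)$ has $\|x-z\|\le\varepsilon$ and $z\in B_\varepsilon(x')$, so
$$\ell(x)\le g(z)\le\sup_{B_\varepsilon(x')}g.$$
It follows that $\liminf_jm_{g_j}(x',-1)\ge m_g(x',-1)$.

Thus $\liminf_jm_{g_j}\ge m_g$ outside an event of probability at most $\zeta$. Apply (12) to $g_j$, use the reverse Fatou lemma, and let $\zeta\to0$. This proves the claim.

*Step 3: two families of tests.* Fix a Borel map $h:\mathcal X\to\{-1,+1\}$, and put $t=ym$ and $b=ym_h$. Let $T:Z\to[-1,1]$ be continuous and non-decreasing. Apply (12) to $g=T(f_k,h)$, use Lemma A.1, and let $k\to\infty$. We obtain
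$$\mathbb E\,\phi(m)\le\mathbb E\,\phi\big((1-s)m+s\,yT(t,b)\big).\tag{13}$$

Choose $\kappa\in(0,1]$ such that $\phi$ is strictly concave on $[-\kappa,\kappa]$. Average (13) over the two maps $T(t,b)=t\pm(\kappa-|t|)_+$, with $s=s_0$. Both maps preserve $[-\kappa,\kappa]$ and fix all other scores. Strict concavity therefore forces $\mathbb P[|m|<\kappa]=0$.

Next, let $w\ge0$ be $1$-Lipschitz on $[-1,1]$ and vanish on $[0,1]$. The map $T(t,b)=t+b\,w(bt)$ is continuous, non-decreasing and takes values in $[-1,1]$. Differentiating (13) at $s=0$ gives
$$\mathbb E\big[\mathbf 1_{b=y}|\phi'(m)|\,w(m)\big]\le\mathbb E\big[\mathbf 1_{b\ne y}|\phi'(m)|\,w(-m)\big].$$
This inequality is preserved under positive multiples and bounded pointwise limits of $w$. It therefore holds for $w(u)=\mathbf 1_{u<0}/|\phi'(u)|$. Since $|\phi'(u)|\le\Lambda|\phi'(-u)|$ for $u>0$, we get
$$\mathbb P[b=y,\ m<0]\le\Lambda\,\mathbb P[b\ne y,\ m>0].$$

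Finally, $\mathbb P[m=0]=0$, so
$$\lim_n\mathcal R_\varepsilon(f_n)\le\mathbb P[m<0]\le\Lambda\,\mathbb P[b\ne y,\ m>0]+\mathbb P[b\ne y,\ m<0]\le\Lambda\,\mathcal R_\varepsilon(h).$$
Taking the infimum over $h$ completes the proof. ∎
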